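\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\half}{\tfrac12}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Two-charge models beyond the solvable temperature]{Limit Theorems for Two-charge Models\\ beyond the Solvable Temperature}
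\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F05, 60F10, 60G55, 82B21}

\begin{document}

\begin{abstract}
We consider a log-gas of particles with charges one and two, on the line or on the circle, with fixed total charge $N$. Dal Borgo, Hovhannisyan and Rouault proved a large deviation principle and mod-Gaussian convergence for the number of unit charges in two solvable cases: inverse temperature $\beta=1$, with the harmonic potential on the line or no potential on the circle.

We extend these results to other temperatures, to linear statistics of the unit charges, and to every confining potential whose equilibrium measure has a continuous density supported on finitely many intervals. For a fugacity of order $N^{(\beta+1)/2}$, we prove the large deviation principle for every $\beta>0$. For $0<\beta\le2$ we also prove analyticity of the free energy and mod-Gaussian convergence, with Berry--Esseen and precise moderate deviation estimates. For $0<\beta\le 2$, any confining potential and any fugacity, half the number of unit charges is distributed as a sum of independent Bernoulli variables. This last property has a counterexample for each $\beta>2$.
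\end{abstract}

\maketitle

\section{Introduction}

\subsection{The two-charge ensemble at inverse temperature $\beta$}
Let $E=\R$ and $K(x)=-\log|x|$, or let $E=\T=\R/2\pi\mathbb Z$ and $K(x)=-\log|2\sin(x/2)|$. A configuration consists of $L$ unit charges at $\xi_1,\dots,\xi_L$ and $M$ double charges at $\zeta_1,\dots,\zeta_M$. We write it as $\omega=\sum_iq_i\delta_{x_i}$ with $q_i\in\{1,2\}$, and $|\omega|=L+2M$ is its total charge. The reference measure is $d\omega=\sum_{L,M}\frac{1}{L!M!}\,d\xi\,d\zeta$.

A \emph{potential} is a continuous function $V:E\to\R$, with $V(x)/\log|x|\to\infty$ at infinity when $E=\R$. For $N=2n$, an inverse temperature $\beta>0$ and a fugacity $X>0$, put
\[
H_N(\omega)=\sum_{i<j}q_iq_jK(x_i-x_j)+N\int V\,d\omega,\qquad
Z_N(X)=\int_{|\omega|=N}X^Le^{-\beta H_N(\omega)}\,d\omega .
\]
The two-charge ensemble is the probability measure $Z_N(X)^{-1}X^Le^{-\beta H_N}d\omega$ on $\{|\omega|=N\}$. We study the number $U_N=L$ of unit charges and, more generally,
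\[
U_N(f)=\sum_{i=1}^Lf(\xi_i),\qquad f:E\to\R\ \text{bounded and continuous}.
\]
The equilibrium measure $\mu$ minimizes $\half\iint K(x-y)\,d\mu(x)d\mu(y)+\int V d\mu$ among probability measures. Our asymptotic results need the following assumption.
\begin{itemize}
\item[(A)] The measure $\mu$ has a continuous density $\rho$, and its support is a finite union of intervals.
\end{itemize}
Throughout, $\alpha=(\beta+1)/2$.

Dal Borgo, Hovhannisyan and Rouault \cite{DHR} obtained a large deviation principle (LDP) and mod-Gaussian convergence for $U_N$ in two cases where $Z_N(X)$ is explicit, both with $\beta=1$. We prove the following, on the line and on the circle.
\begin{enumerate}
\item Under (A), for $X=\gamma N^\alpha$ and every $\beta>0$, the sequence $U_N(f)/N$ satisfies the LDP at speed $N$. The rate function is expressed through $\rho$ and one convex function $p_\beta$, which depends neither on $V$ nor on $E$.
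\item If moreover $\beta\le2$, then $p_\beta$ is analytic and strictly convex, and the centered variable $U_N(f)$ converges mod-Gaussian at scale $N^{1/3}$, unless $f$ vanishes on the support of $\mu$. For $\beta=1$ the limits are explicit.
\item For $\beta\le2$, every potential, every $X$ and every even $N$, the variable $U_N/2$ has the law of a sum of independent Bernoulli variables. The bound $\beta\le2$ is optimal for this statement.
\end{enumerate}
We do not prove a central limit theorem for $\beta>2$. For fugacities of another order than $N^\alpha$, we obtain Gaussian approximations for $\beta\le 2$ in terms of the variance, but we do not compute that variance.

The next two paragraphs review earlier work, and Subsection \ref{sec:mod} gives the criterion for mod-Gaussian convergence that we use. The explicit formulas of \cite{DHR} are replaced by a thermodynamic limit (Section \ref{sec:free}) and by a theorem on the zeros of the partition function (Section \ref{sec:zeros}). The limit theorems are derived for the line in Section \ref{sec:line} and for the circle in Section \ref{sec:circle}.

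\subsubsection{The ensemble on the real line}
Rider, Sinclair and Xu \cite{RSX} introduced the model with $\beta=1$. For $V(x)=x^2/2$ they identified $Z_N$ with a Laguerre polynomial, and this identity underlies the results of \cite{DHR} on the line. Neither paper has the factor $N$ in front of $V$. After a dilation, their fugacity $\sqrt{2n\gamma}$ becomes our $X=\sqrt\gamma\,N$. Their fugacity $1$, also treated in \cite{DHR}, becomes $X=\sqrt N$.

Forrester and Li \cite{FL} solved the model at $\beta=1$ for the other classical weights. When $\beta$ is the square of an integer, Sinclair \cite{Si} wrote the partition function as a Berezin integral. We know of no earlier limit theorem for $U_N$ with $\beta\ne1$. Assumption (A) holds for every real-analytic potential on the line \cite{DKM}.

\subsubsection{The ensemble on the circle}
The circular model with $\beta=1$ and $V=0$ is due to Forrester (see \cite[Section 6.7]{F10}) and was studied further by Shum and Sinclair \cite{SS}. By \cite[Theorem 1.1]{SS},
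\begin{equation}\label{eq:forrester}
Z_N(X)=c_N\prod_{k=1}^{n}\big((2X)^2+(2k-1)^2\big),\qquad c_N>0 .
\end{equation}
The local and central limit theorems of \cite{F10,SS}, and the results of \cite{DHR} on the circle, come from this product. Assumption (A) covers $V=0$ and, more generally, $V=-K*\rho$ for any positive continuous probability density $\rho$.

\subsection{Mod-Gaussian convergence from a zero-free strip}\label{sec:mod}

\begin{definition}[see \cite{FMN}]
Real random variables $X_N$ converge mod-Gaussian on $\C$, with parameters $t_N\to\infty$ and limiting function $\psi$, if $\E[e^{zX_N}]e^{-t_Nz^2/2}\to\psi(z)$ locally uniformly on $\C$ and $\psi$ has no real zero.
\end{definition}

By \cite[Theorems 4.2.1 and 4.3.1]{FMN}, this implies, for fixed $x>0$ and for $y=o(\sqrt{t_N})$,
\begin{equation}\label{eq:FMN}
\P[X_N\ge t_Nx]\sim\frac{e^{-t_Nx^2/2}}{x\sqrt{2\pi t_N}}\,\psi(x),\qquad
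\P[X_N\ge y\sqrt{t_N}]\sim\P[\mathcal N(0,1)\ge y].
\end{equation}
The use of a zero-free region to obtain Gaussian limits is classical; see \cite{Br,LPRS}. We need it in the following form.

\begin{proposition}\label{prop:criterion}
Let $S_N$ be real random variables with $|S_N|\le N$. Assume that $\E[e^{zS_N}]\neq0$ for $|\Im z|<\pi/2$, and that $N^{-1}\log\E[e^{zS_N}]\to\Lambda(z)$ for real $z$. Then $\Lambda$ extends analytically to this strip, and the cumulants satisfy $\kappa^{(r)}(S_N)/N\to\Lambda^{(r)}(0)$.

If $\Lambda''(0)>0$, then $(S_N-\E S_N)/N^{1/3}$ converges mod-Gaussian on $\C$ with $t_N=N^{-2/3}\Var(S_N)$ and $\psi(z)=e^{\Lambda'''(0)z^3/6}$. Moreover, the Kolmogorov distance between the standardized $S_N$ and $\mathcal N(0,1)$ is $O(N^{-1/2})$.
\end{proposition}

\begin{proof}
The function $\Lambda_N(z)=N^{-1}\log\E[e^{zS_N}]$ is holomorphic in the strip, vanishes at $0$, and has real part at most $|\Re z|$. By the Borel--Carath\'eodory inequality the $\Lambda_N$ are locally bounded. By Vitali's theorem they converge locally uniformly, with all their derivatives. For bounded $z$, the Taylor expansion of $N\Lambda_N(zN^{-1/3})$ to order three has remainder $O(N^{-1/3})$, which gives the mod-Gaussian convergence.

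The expansion to order two shows that, for $|y|\le c\sqrt N$, the characteristic function of the standardized $S_N$ differs from $e^{-y^2/2}$ by at most $CN^{-1/2}|y|^3e^{-y^2/4}$. Esseen's smoothing inequality gives the last assertion.
\end{proof}

\section{The free energy}\label{sec:free}

In this section $\beta>0$ is arbitrary and $\beta'=\beta-\half$. For one species, the splitting of the energy used below is that of Sandier and Serfaty \cite{SaSe}, and the term of order $N$ in the free energy was obtained by screening in \cite{LeSe}. The idea of comparing a subadditive and a superadditive quantity is used in \cite{AS}. We give a direct one-dimensional argument for two species.

For a bounded, compactly supported density $b\ge0$ of mass $|\omega|$, let
\[
W(\omega,b)=\half\iint_{x\ne y}K(x-y)\,d(\omega-b)(x)\,d(\omega-b)(y).
\]
In Subsections \ref{sec:blocks} and \ref{sec:trunc} we take $K=-\log|\cdot|$, unless stated otherwise.

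\subsection{Neutral blocks}\label{sec:blocks}
Let $\omega$ have charge $m$ and lie in the interior of $B=[a,a']$, and let $b=m/|B|$. Put $D(x)=\omega([a,x])-b(x-a)$ on $B$ and $D=0$ elsewhere. Define
\[
h(\omega,B)=\int_B\int_{\R\setminus B}\frac{D(x)^2}{(x-y)^2}\,dy\,dx=\int_BD(x)^2\Big(\frac1{x-a}+\frac1{a'-x}\Big)dx,
\]
\[
\En(\omega,B)=W(\omega,b1_B)+\half h(\omega,B),\qquad
Y_m(t)=\int_{\omega\subset[0,m],\,|\omega|=m}e^{tL-\beta\En(\omega,[0,m])}\,d\omega .
\]
A dilation by $b$ leaves $h$ unchanged and adds $\half\log b\sum q_i^2$ to $W$. Since
\begin{equation}\label{eq:exponent}
\tfrac\beta2\sum q_i^2-(L+M)=\beta'|\omega|-\alpha L,
\end{equation}
we obtain
\begin{equation}\label{eq:scaling}
\int_{\omega\subset B,\,|\omega|=m}e^{tL-\beta\En(\omega,B)}\,d\omega=b^{\beta'm}\,Y_m(t-\alpha\log b).
\end{equation}
The function $D$ vanishes at the endpoints of $B$ and is Lipschitz near them. For two blocks with disjoint interiors, two integrations by parts therefore give
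\begin{equation}\label{eq:cross}
\begin{split}
\iint K(x-y)\,dD_1(x)\,dD_2(y)&=-\iint_{B_1\times B_2}\frac{D_1(x)D_2(y)}{(x-y)^2}\,dx\,dy\\
&\le\half\iint_{B_1\times B_2}\frac{D_1(x)^2+D_2(y)^2}{(x-y)^2}\,dx\,dy.
\end{split}
\end{equation}
If the blocks are adjacent and have the same density, the last expression is exactly the decrease of $\half h$ when they are merged. Hence $\En$ is subadditive and $Y_{m+m'}\ge Y_mY_{m'}$. By Fekete's lemma we may define
\begin{equation}\label{eq:defp}
p_\beta(t)=\lim_{m\to\infty}\frac1m\log Y_m(t)=\sup_{m\ge1}\frac1m\log Y_m(t).
\end{equation}
Lemma \ref{lem:screening} below shows that $p_\beta$ is finite. It is convex, with slopes in $[0,1]$, because $0\le L\le m$. The terms $m=1$ and $m=2$ give $p_\beta(t)\ge\max(t,0)-C$. Thus
\begin{equation}\label{eq:slopes}
p_\beta'(-\infty)=0,\qquad p_\beta'(+\infty)=1 .
\end{equation}
We set $P(s,t)=s\,[\beta'\log s+p_\beta(t-\alpha\log s)]$ for $s>0$, and $P(0,t)=0$.

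\subsection{Truncation of the interaction}\label{sec:trunc}
We decompose the logarithm into triangular kernels, in the manner of Fefferman and de la Llave \cite{FdL}. Let
\[
g_R(x)=\int_0^R(r-|x|)_+\frac{dr}{r^2}=\Big(\log\frac R{|x|}-1+\frac{|x|}R\Big)1_{|x|\le R}.
\]
Then $g_R\ge0$ and $\int g_R=R$. Put
\[
W_R(\omega,b)=\half\iint_{x\neq y}g_R(x-y)\,d(\omega-b)(x)\,d(\omega-b)(y)+\half(\log R-1)\sum q_i^2 .
\]
By neutrality, $W_R\to W$ as $R\to\infty$. Also, $(r-|x-y|)_+$ is the measure of the set of $a$ with $x,y\in(a,a+r]$. Hence
\begin{equation}\label{eq:tail}
W=W_R+\half T_R,\qquad T_R(\omega,b)=\int_R^\infty\!\!\int_\R(\omega-b)\big((a,a+r]\big)^2\,da\,\frac{dr}{r^2}\ge0 .
\end{equation}
On the circle we still have $W\ge W_R$ for $R<\pi$. Indeed, $K-g_R$ extends continuously with value $1-\log R$ at $0$, and for integers $k\ne0$,
\[
\int_\T g_R(x)e^{-ikx}dx=\int_0^R\frac{4\sin^2(kr/2)}{k^2r^2}\,dr\le\frac{\pi}{|k|}=\int_\T K(x)e^{-ikx}dx .
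\]

For $s\geq0$ and a configuration in $[0,\ell]$ of arbitrary charge, define
\[
W^s_{R,\ell}(\omega)=\sum_{i<j}q_iq_jg_R(x_i-x_j)+\half(\log R-1)\sum q_i^2-Rs|\omega|+\half Rs^2\ell,
\]
\[
G_{R,\ell}(s,t)=\int_{\omega\subset[0,\ell]}e^{tL-\beta W^s_{R,\ell}(\omega)}\,d\omega .
\]
Since $g_R\ge0$, the function $\ell\mapsto\log G_{R,\ell}$ is subadditive and $O(\ell)$. So
\[
P_R(s,t):=\lim_{\ell\to\infty}\ell^{-1}\log G_{R,\ell}(s,t)=\inf_{\ell>0}\ell^{-1}\log G_{R,\ell}(s,t)
\]
is finite. Differentiation in $R$ gives, for $R'>R$,
\begin{equation}\label{eq:mono}
W^s_{R',\ell}-W^s_{R,\ell}=\half\int_R^{R'}\!\!\int_{-r}^{\ell}\big(\omega((a,a+r])-sr\big)^2da\,\frac{dr}{r^2}-\frac{s^2(R'^2-R^2)}4 .
\end{equation}
The last term does not depend on $\ell$, so $P_R$ is non-increasing in $R$.

\begin{lemma}\label{lem:screening}
The function $p_\beta$ is finite, and $P_R(s,t)\downarrow P(s,t)$ as $R\to\infty$, for all $s\ge0$ and $t\in\R$.
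\end{lemma}

\begin{proof}
We start with $s=1$ and write $p_*=\inf_RP_R(1,t)$. Let $\omega\subset[0,\ell]$ with $\ell\ge2R$, and let $b=|\omega|/\ell$. We have $0\le g_R*1_{[0,\ell]}\le R$, and the value $R$ is taken on $[0,\ell]\setminus\partial$, where $\partial=[0,R]\cup[\ell-R,\ell]$. Expanding $W_R$, we get
\begin{equation}\label{eq:compare}
W_R(\omega,b1_{[0,\ell]})-W^1_{R,\ell}(\omega)\le bR\,\omega(\partial)-\half R\ell(b-1)^2\le bR\,\omega(\partial).
\end{equation}
When $b=1$, the same difference is at least $-R^2$. By \eqref{eq:tail}, this gives $Y_m(t)\le e^{\beta R^2}G_{R,m}(1,t)$. Hence $p_\beta(t)\le p_*<\infty$.

Steps 1 to 3 prove the reverse inequality. Fix $\eps\in(0,1)$ and $R$ with $P_R(1,t)\le p_*+\eps$. Let $\ell$ be large, and let $A=(k+1)\ell$ with $k$ even and $k\to\infty$. The constants $C,C_1$ depend only on $\beta$, and $C_R$ only on $\beta$ and $R$.

\emph{Step 1: large scales carry little energy.}
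Let $\Omega$ be the set of $\omega\subset[0,A]$ such that
\[
\int_R^{3\ell}\!\!\int_{-r}^{A}\big(\omega((a,a+r])-r\big)^2da\,\frac{dr}{r^2}\le\frac{4\eps A}\beta .
\]
We have $G_{3\ell,A}(1,t)\ge e^{Ap_*}$. By \eqref{eq:mono}, the complement of $\Omega$ contributes to this integral at most
\[
e^{-2\eps A+O(1)}G_{R,A}(1,t)\le e^{A(p_*-\eps+o(1))}.
\]
Using \eqref{eq:mono} again, we find that, as $k\to\infty$,
\begin{equation}\label{eq:Omega}
\int_\Omega e^{tL-\beta W^1_{R,A}}\,d\omega\ge e^{Ap_*-O(1)} .
\end{equation}

\emph{Step 2: most blocks can be neutralized at small cost.}
For $\omega'\subset[0,\ell]$ and $b=|\omega'|/\ell$, put
\[
S(\omega')=T_R(\omega',b1_{[0,\ell]})+h(\omega',[0,\ell])+R\,\omega'(\partial)+(|\omega'|-\ell)^2 .
\]
Fix $\omega\in\Omega$, and let $\omega_a$ be its restriction to $(a,a+\ell]$, shifted to the origin. We claim that, for large $\ell$ and then large $k$,
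\begin{equation}\label{eq:avS}
\frac1{k\ell}\int_0^{k\ell}S(\omega_a)\,da\le C_1\eps\ell .
\end{equation}
Let $\nu=\omega-1_{[0,A]}$ and $v(r)=A^{-1}\int_\R\nu((a,a+r])^2da$. For large $k$, the definition of $\Omega$ gives $\int_R^{3\ell}v(r)r^{-2}dr\le C\eps$. Averaging the inequality $v(r)\le2v(r')+2v(r+r')$ over $r'\in[r,2r]$, we get $v(r)\le C\eps r$ for $R\le r\le\ell$. For $r\le R$,
\[
\int\omega((a,a+r])^2da=\sum_{i,j}q_iq_j(r-|x_i-x_j|)_+\le\frac rR\int\omega((a,a+R])^2da,
\]
and so $v(r)\le C_Rr$.

The function $D$ attached to $\omega_a$ satisfies $D(0)=D(\ell)=0$ and
\[
D(y)-D(x)=\nu((a+x,a+y])-\frac{y-x}\ell\,\nu((a,a+\ell]),\qquad0\le x<y\le\ell .
\]
Moreover, $T_R$ is at most $h$ plus the integral of $(D(y)-D(x))^2(y-x)^{-2}$ over $\{0<x<y<\ell,\ y-x>R\}$. The left side of \eqref{eq:avS} is therefore at most
\[
C\Big(\ell\int_R^\ell\frac{v(r)}{r^2}\,dr+\int_0^\ell\frac{v(r)}r\,dr+v(\ell)+R^2+R\sqrt{v(R)}\Big)\le C\eps\ell+C_R .
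\]
This proves the claim.

\emph{Step 3: counting.}
Call $\omega'\subset[0,\ell]$ good if $S(\omega')\le4C_1\eps\ell$, and let $G'$ be the contribution of the good configurations to $G_{R,\ell}(1,t)$. A good configuration has charge $m=\ell+O(\sqrt\ell)$. By \eqref{eq:tail} and \eqref{eq:compare}, it satisfies $\En\le W^1_{R,\ell}+C\eps\ell$. Summing \eqref{eq:scaling} over these $m$ and using $Y_m\le e^{mp_\beta}$, we obtain
\begin{equation}\label{eq:good}
\limsup_{\ell\to\infty}\ell^{-1}\log G'\le p_\beta(t)+C\eps .
\end{equation}

Let $\omega\in\Omega$. By \eqref{eq:avS} and Markov's inequality, for at least half of the $u\in[0,\ell]$, at least $k/2$ of the blocks $\omega_{u+j\ell}$, $0\le j<k$, are good. By Fubini's theorem, there is one $u$ for which the configurations with this property carry at least half of the integral in \eqref{eq:Omega}. Dropping the non-negative interactions between blocks gives
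\[
e^{Ap_*-O(1)}\le2^k\,(G')^{k/2}\,G_{R,\ell}(1,t)^{k/2},
\]
where the two end pieces are absorbed in $O(1)$. Let $k\to\infty$ and then $\ell\to\infty$. By \eqref{eq:good},
\[
p_*\le\half(p_\beta(t)+C\eps)+\half(p_*+\eps).
\]
Hence $p_*=p_\beta(t)$. By convexity, the convergence $P_R(1,\cdot)\to p_\beta$ is locally uniform.

\emph{Step 4: other densities.}
For $s>0$ and large $R$, the equation $\beta R(\sigma-s)=\beta'\log\sigma$ has a solution $\sigma=\sigma_R$ which tends to $s$. A dilation by $\sigma$, together with \eqref{eq:exponent}, gives
\[
P_R(s,t)=\sigma P_{R\sigma}(1,t-\alpha\log\sigma)+\half(\sigma+s)\beta'\log\sigma\longrightarrow P(s,t).
\]
Finally, $0\le P_R(0,t)\le e^t(e/R)^{\beta/2}+(e/R)^{2\beta}$, which tends to $0$.
\end{proof}

\subsection{General potentials}
Now let $E=\R$ or $\T$, and assume (A). The Euler--Lagrange conditions provide a constant $c$ such that the continuous function $Q=V+K*\rho-c$ is non-negative and vanishes on the support of $\mu$. On $\{|\omega|=N\}$, the energy $H_N$ differs by a constant from $W(\omega,N\rho)+N\int Q\,d\omega$. For a bounded continuous function $\varphi:E\to\R$, put
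\[
\Xi_N(\varphi)=N^{-\beta'N}\int_{|\omega|=N}N^{\alpha L}e^{U_N(\varphi)}e^{-\beta W(\omega,N\rho)-\beta N\int Q\,d\omega}\,d\omega .
\]

\begin{theorem}[Free energy]\label{thm:free}
Under \textup{(A)}, for every $\beta>0$,
\[
\lim_{N\to\infty}\frac1N\log\Xi_N(\varphi)=\int_EP(\rho(x),\varphi(x))\,dx .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Use $W\ge W_{R/N}$ and dilate by $N$. By \eqref{eq:exponent}, the powers of $N$ cancel. Then drop the constraint $|\omega|=N$.

On the line, let $J$ be a compact interval outside which $Q\ge1$. On the circle, let $J=\T$. Cut the dilated set $NJ$ into intervals of length $\ell$ and one shorter piece, and drop the non-negative interactions between particles of different pieces. The exterior of $J$ contributes a factor at most $\exp(CN\int_{E\setminus J}e^{-\beta NQ})$, which tends to $1$.

On a piece containing the point $Nx$, the functions $\varphi(\cdot/N)$ and $g_R*\rho(\cdot/N)$ equal $\varphi(x)+o(1)$ and $R\rho(x)+o(1)$, uniformly. The partition function of a piece is increasing and continuous in the activities of the two species. Therefore
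\[
\limsup_{N\to\infty}\frac1N\log\Xi_N(\varphi)\le\int_J\ell^{-1}\log G_{R,\ell}(\rho(x),\varphi(x))\,dx .
\]
Let $\ell\to\infty$ along powers of $2$, and then $R\to\infty$. Monotone convergence and Lemma \ref{lem:screening} give the upper bound.

\emph{Lower bound.}
Fix $m\geq1$. Cut each component of the support into consecutive intervals $B_j$ with $N\mu(B_j)=m$, except for a last interval with $N\mu(B_j)\in[m,2m)$. Round the numbers $N\mu(B_j)$ up or down to integers $m_j$ whose sum is $N$. Let $\rho_N=m_j/(N|B_j|)$ on $B_j$, and $\rho_N=0$ off the support. Since $\max_j|B_j|\to0$, we have $\rho_N\to\rho$ boundedly and almost everywhere, hence in $L^2$.

Let $\Omega_N$ be the set of configurations of charge $N$ with charge $m_j$ in the interior of $B_j$ for each $j$. For $\omega\in\Omega_N$ we have $\int Q\,d\omega=0$. Summing \eqref{eq:cross} over pairs of blocks gives
\[
W(\omega,N\rho_N)\le\sum_j\En(\omega|_{B_j},B_j)+o(1).
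\]
On the line there is no error term. On the circle, the interactions between blocks obey the same bound by $\half\sum_jh(\omega|_{B_j},B_j)$, because $K''(x)=\sum_{k\in\mathbb Z}(x+2\pi k)^{-2}$. Replacing $K$ by $-\log|\cdot|$ inside $B_j$ costs $O(|B_j|^2)$.

Let $D$ and $\tilde D$ be the primitives of $\omega-N\rho_N$ and $N(\rho_N-\rho)$ which vanish at the left end of the first block. They are bounded uniformly in $N$ and $\omega$, and supported in a fixed compact set. By Plancherel's theorem, $\Phi=K*N(\rho_N-\rho)$ satisfies $\|\Phi'\|_2=\pi N\|\rho_N-\rho\|_2=o(N)$. Thus
\[
W(\omega,N\rho)-W(\omega,N\rho_N)=-\int\Phi'\,(D+\half\tilde D)\,dx=o(N).
\]
We have shown that, uniformly on $\Omega_N$,
\begin{equation}\label{eq:glue}
W(\omega,N\rho)+N\int Q\,d\omega\le\sum_j\En(\omega|_{B_j},B_j)+o(N).
\end{equation}

Define $\Xi_{N,m}(\varphi)$ like $\Xi_N(\varphi)$, but with the integral restricted to $\Omega_N$ and the energy replaced by $\sum_j\En(\omega|_{B_j},B_j)$. This integral factorizes over the blocks. By \eqref{eq:scaling}, uniform continuity of $\varphi$ on the support, and bounded convergence,
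\begin{equation}\label{eq:product}
\frac1N\log\Xi_{N,m}(\varphi)\longrightarrow\mathcal P_m(\varphi):=\int\rho\,\Big[\beta'\log\rho+\frac1m\log Y_m(\varphi-\alpha\log\rho)\Big]dx .
\end{equation}
We have $|m^{-1}\log Y_m(t)|\le C+|t|$ with $C$ independent of $m$. So $\mathcal P_m(\varphi)\to\int P(\rho,\varphi)\,dx$ as $m\to\infty$, and \eqref{eq:glue} gives the lower bound.
\end{proof}

\section{The zeros of the partition function}\label{sec:zeros}

We regard a double charge as a dimer made of two nearby unit charges. Theorem \ref{thm:zeros} below is then an analogue of the monomer--dimer theorem of Heilmann and Lieb \cite{HL}. Related Bernoulli representations are known for the number of real eigenvalues of elliptic Ginibre matrices \cite{F23}, and for the number of points of a one-species $\beta$-ensemble in an interval \cite{Ni}.

A polynomial is called \emph{stable} if it does not vanish when all its variables have positive real part. By Hurwitz's theorem, a limit of stable polynomials of bounded degree is stable or identically zero.

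\subsection{An auxiliary lemma for one species}
For distinct real numbers $x_1,\dots,x_m$, put
\[
F_k(x,z)=\sum_{S\subset\{1,\dots,m\},\ |S|=k}\ \prod_{s<t\in S}|x_s-x_t|^\beta\prod_{s\in S}z_s .
\]
Stability of $F_k$ follows from \cite[Theorem 1.1]{Pu} for $\beta=1$, and from \cite[Theorem 8.1]{COSW} for $\beta=2$. The next lemma is only a tool here, and we claim no priority for it. We prove it in full, using the three-term identity of the Calogero--Sutherland model and Hopf's barrier argument.

\begin{lemma}\label{lem:stable}
Let $0<\beta\le2$ and $1\le k\le m$. Then $F=F_k+z_0F_{k-1}$ is stable in $(z_0,\dots,z_m)$. Consequently $F_k$ is stable, and $\Re(F_k/F_{k-1})>0$ when all $\Re z_s>0$.
\end{lemma}

\begin{proof}
The consequences follow from Hurwitz's theorem and the open mapping theorem. We prove stability by induction on $m$. If $k=1$, then $F=\sum z_s$. If $k=m=2$, then
\[
F=z_0z_1z_2\big(|x_1-x_2|^\beta/z_0+1/z_1+1/z_2\big).
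\]
So let $m\ge3$, and assume the lemma for fewer points.

We first note that $\partial_{z_s}F$ and $F|_{z_s=0}$ are stable for every $s$. For $s\ge1$, they are monomials or polynomials of the same kind on $m-1$ points, up to positive rescalings of the variables. For $s=0$, they are $F_{k-1}$ and $F_k$. These are covered by the identity
\[
F_j(x,z)=F_j(y,z')+z_mF_{j-1}(y,z'),
\]
where $y_s=(x_s-x_m)^{-1}$ and $z'_s=z_s|x_s-x_m|^{\beta(j-1)}$ for $s<m$.

Write $\theta(z)=\max_s|\arg z_s|$. Suppose that $F$ has a zero with $\theta(z)=\theta_0<\pi/2$, and fix $\theta_1\in(\theta_0,\pi/2)$. The zero set of $F$ is invariant under translations of $x$, under $z\mapsto cz$, and under $(x,z_0)\mapsto(cx,c^{\beta(k-1)}z_0)$, for $c>0$. Hence the set
\[
\mathcal Z=\big\{(x,z):\ F(x,z)=0,\ 0=x_1<\dots<x_m=1,\ \text{all }z_s\ne0,\ |z_0|=1,\ \theta(z)\le\theta_1\big\}
\]
is not empty.

\emph{Step 1: $\mathcal Z$ is compact.}
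Let $\Pi$ be stable and homogeneous of degree $k$, with non-negative coefficients, and let $\theta(z)\le\theta_1$. The polynomial $\tau\mapsto\Pi(\tau\Re z+i\Im z)$ has only imaginary roots, and its leading coefficient is $\Pi(\Re z)$. Hence
\begin{equation}\label{eq:lower}
|\Pi(z)|\ge\Pi(\Re z)\ge(\cos\theta_1)^k\,\Pi(|z|).
\end{equation}
So, along a sequence in $\mathcal Z$, there are no such polynomials $\Pi$ for which the moduli of the terms of $F-\Pi$ add up to $o(\Pi(|z|))$.

Suppose that two points collide along a sequence in $\mathcal Z$. We may assume that $x$ converges. Let $I$ be the set of all indices whose points tend to the place of the collision, so that $2\le|I|\le m-1$. Let $c$ be one of the $x_s$ with $s\in I$. For $s\in I$ and $t\notin I$, replace $|x_s-x_t|$ by $|c-x_t|$. This multiplies each coefficient of $F$ by $1+o(1)$, and turns $F$ into
\begin{equation}\label{eq:cluster}
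\sum_jA_jB_{k-j},\qquad A_j=F_j(x_I,z_I),\quad B_j=F_j(y,z').
\end{equation}
Here $y_0=0$ and $z'_0=z_0$, while $y_t=(x_t-c)^{-1}$ and $z'_t=z_t|x_t-c|^{\beta(k-1)}$ for $t\ge1$, $t\notin I$. There are at most $m-1$ points $y_t$, and they stay bounded.

For at most $m$ points of diameter $d$, and positive variables, we have
\begin{equation}\label{eq:lagrange}
F_{j+1}F_{j-1}\le C\,d^\beta F_j^2,\qquad C=C(m,\beta).
\end{equation}
To see this, let $|S|=j+1$ and $|T|=j-1$, and let $c'$ be one of the points. Lagrange interpolation of a monic polynomial of degree $j$ gives
\[
\sum_{s\in S}\frac{(x_s-c')\prod_{t\in T}(x_s-x_t)}{\prod_{t\in S\setminus\{s\}}(x_s-x_t)}=1 .
\]
Some term has modulus at least $1/(j+1)$, and its index $s$ is not in $T$. The product of the monomials of $S$ and $T$ is then at most $((j+1)d)^\beta$ times the product of those of $S\setminus\{s\}$ and $T\cup\{s\}$. This proves \eqref{eq:lagrange}.

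Let $b_j$ be the value of $A_jB_{k-j}$ at $|z|$. These numbers are positive exactly on an interval of indices, and \eqref{eq:lagrange} gives $b_{j+1}b_{j-1}=o(b_j^2)$ on this interval. So all terms of \eqref{eq:cluster} are negligible, except one term or two consecutive terms. A single term is stable by induction. So is
\[
A_jB_{k-j}+A_{j+1}B_{k-j-1}=A_jB_{k-j-1}\Big(\frac{B_{k-j}}{B_{k-j-1}}+\frac{A_{j+1}}{A_j}\Big).
\]
This contradicts \eqref{eq:lower}. Hence the points stay separated on $\mathcal Z$, and the coefficients of $F$ are bounded above and below.

Suppose next that the ratios $|z_s|/|z_t|$ are unbounded on $\mathcal Z$. Along a sequence, there is then a non-empty proper subset $I$ of $\{0,\dots,m\}$ such that $|z_t|=o(|z_s|)$ for $s\in I$, $t\notin I$. Up to negligible terms, $F$ equals $z_s\partial_{z_s}F$ with $s\in I$ if $|I|\le k$, and $F|_{z_t=0}$ with $t\notin I$ if $|I|>k$. This again contradicts \eqref{eq:lower}.

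Thus $\mathcal Z$ is compact. In particular, the numbers $\pi_s=z_s\partial_{z_s}F$ are bounded away from $0$ on $\mathcal Z$.

\emph{Step 2: a differential identity.}
Fix the arguments of the $z_s$, and regard $F$ as a function of the real variables $x_s$ and $u_s=\log|z_s|$. For $1\le s,t\le m$, put $a_{st}=(x_s-x_t)^{-1}$ if $s\ne t$, and $a_{ss}=0$. Since $\beta\le2$, there is a real number $\lambda$ with
\begin{equation}\label{eq:lambda}
(\beta+\lambda)^2+\lambda^2=\beta .
\end{equation}
At a given point, and for any real $c_1,\dots,c_m$, consider the vectors
\[
v_s=\partial_{x_s}+\lambda\sum_ta_{st}\partial_{u_t}+c_s\partial_{u_s},\qquad 1\le s\le m.
\]
Put $g_s=\sum_ta_{st}$ and $e_s=\sum_ta_{st}^2$. We claim that the Hessian $d^2F$ satisfies
\begin{equation}\label{eq:pde}
\sum_{s=1}^md^2F(v_s,v_s)=\sum_{s=1}^m\frac2\beta\big(c_s(\beta+\lambda)-\lambda^2g_s\big)\partial_{x_s}F+\sum_{s=1}^m(c_s^2+\lambda^2e_s)\,\partial_{u_s}F .
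\end{equation}

It suffices to check this for each monomial $w$ of $F$. Let $n_s\in\{0,1\}$ be its degree in $z_s$, and let $h_s=\sum_ta_{st}n_t$. Then $\partial_{u_s}w=n_sw$, $\partial_{x_s}w=\beta n_sh_sw$, and
\[
\frac{d^2w(v_s,v_s)}w=(\beta n_sh_s+\lambda h_s+c_sn_s)^2-\beta n_s\sum_ta_{st}^2n_t .
\]
Put $\Sigma=\sum_{s,t}a_{st}^2n_sn_t$. For distinct indices we have $a_{st}a_{sr}+a_{ts}a_{tr}+a_{rs}a_{rt}=0$, and therefore
\[
\sum_sn_sh_s^2=\Sigma,\qquad\sum_sh_s^2=2\Sigma-2\sum_sg_sn_sh_s+\sum_se_sn_s .
\]
After summation over $s$, the coefficient of $\Sigma$ is $\beta^2+2\beta\lambda+2\lambda^2-\beta$, which vanishes by \eqref{eq:lambda}. The remaining terms give \eqref{eq:pde}.

\emph{Step 3: a maximum principle.}
Let $\chi(x)=(x_2-x_1)/(x_m-x_1)\in(0,1)$. Given $\Gamma\geq1$, choose $\eta>0$ with $\eta\Gamma e^\Gamma<\min(1,\theta_1-\theta_0)$. Let $(x^*,z^*)$ minimize $\theta(z)-\eta e^{\Gamma\chi(x)}$ on $\mathcal Z$, let $c^*$ be the minimum, and put $\vartheta(x)=c^*+\eta e^{\Gamma\chi(x)}$. Then $\vartheta<\theta_1$. By the invariances of the zero set, for every increasing $x$,
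\begin{equation}\label{eq:nozero}
F(x,z)\ne0\quad\text{if }\theta(z)<\vartheta(x).
\end{equation}
Moreover $\vartheta(x^*)=\theta(z^*)>0$. Write $\arg z_s^*=\vartheta(x^*)\sigma_s^*$, with $|\sigma_s^*|\le1$.

For $x=x^*$, the zero set is smooth at $z^*$. In the variables $\log z_s$, its tangent space is $\{\delta\in\C^{m+1}:\sum\pi_s\delta_s=0\}$. By \eqref{eq:nozero}, no tangent vector has imaginary part $\sigma-\sigma^*$ with $\sigma\in(-1,1)^{m+1}$. In other words, for such $\sigma$ the number $i\sum(\sigma_s-\sigma_s^*)\pi_s$ is not in the real span of the $\pi_s$.

This span is therefore a line. After multiplying $F$ by a constant of modulus one, all $\pi_s$ are real. The same condition then gives $|\sum\sigma_s^*\pi_s|\ge\sum|\pi_s|$. After a possible change of sign,
\[
\sum\sigma_s^*\pi_s=\sum|\pi_s|=:a>0 .
\]

Let $\Psi(x,u,\theta)=F\big(x,(e^{u_s+i\theta\sigma_s^*})_s\big)$. At our point, $\partial_{u_s}\Psi=\pi_s$ and $\partial_\theta\Psi=ia$. Choose the $c_s$ so that $\Re\,d\Psi(v_s)=0$. By Step 1 and the choice of $\eta$, the quantities $c_s$, $1/a$, $|\nabla\vartheta|$ and the derivatives of $\Psi$ of order at most two are bounded independently of $\Gamma$ and $\eta$.

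For $1\le s\le m$, the implicit function theorem gives real functions $r_s(\tau)$ and $\theta^{(s)}(\tau)$, with $r_s(0)=0$ and $\theta^{(s)}(0)=\vartheta(x^*)$, such that
\begin{equation}\label{eq:curve}
\Psi\big((x^*,u^*)+\tau v_s+r_s(\tau)\partial_{u_0},\ \theta^{(s)}(\tau)\big)=0 .
\end{equation}
By \eqref{eq:nozero}, we have $\theta^{(s)}\ge\vartheta$ along this curve, with equality at $\tau=0$. Hence, at $\tau=0$,
\[
\dot\theta^{(s)}=\partial_{x_s}\vartheta,\qquad\ddot\theta^{(s)}\ge\partial_{x_s}^2\vartheta .
\]
The first derivative of \eqref{eq:curve} gives $\dot r_s=0$ and $\Im\partial_{x_s}\Psi=-a\,\partial_{x_s}\vartheta$. The imaginary part of the second derivative gives
\[
\Im d^2\Psi(v_s,v_s)+a\,\ddot\theta^{(s)}=O(|\nabla\vartheta|).
\]
Since the $\partial_{u_s}\Psi$ are real, \eqref{eq:pde} shows that $\sum_s\Im d^2\Psi(v_s,v_s)=O(|\nabla\vartheta|)$. Hence $\Delta\vartheta\le C|\nabla\vartheta|$ at $x^*$, that is,
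\[
\Gamma|\nabla\chi|^2+\Delta\chi\le C|\nabla\chi|,
\]
with $C$ independent of $\Gamma$. On $\mathcal Z$, the derivatives of $\chi$ are bounded and $\partial_{x_2}\chi=1$. Taking $\Gamma$ large gives a contradiction.
\end{proof}

\subsection{Two species}

\begin{theorem}[Location of the zeros]\label{thm:zeros}
Let $0<\beta\le2$, let $V$ be any potential on $\R$ or $\T$, and let $N=2n$ and $X>0$. If $f$ is real and continuous with $|f|\le1$, then
\[
\E\big[e^{zU_N(f)}\big]\ne0\qquad\text{for }|\Im z|<\pi/2 .
\]
Moreover, $Z_N(X)=c_N\prod_{k=1}^n(X^2+r_{k,N})$, where $c_N>0$ and $r_{k,N}>0$ do not depend on $X$. Hence $U_N/2$ has the law of a sum of independent Bernoulli variables with parameters $X^2/(X^2+r_{k,N})$.
\end{theorem}

\begin{proof}
We use a contraction of Asano type; compare \cite{LiSo}. Let $\Pi=A+Ba+Cb+Dab$ be stable, where $A,B,C,D$ are polynomials in the other variables, and let $w\ge0$. We claim that $A+wD$ is stable or zero.

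Fix the other variables in the right half-plane, and let $\delta>0$. Then $\Pi(\delta,\delta)\neq0$. If $D\ne0$, both roots of $a\mapsto\Pi(a+\delta,a+\delta)$ have negative real part, so their product $\Pi(\delta,\delta)/D$ is not in $(-\infty,0]$. In all cases $\Pi(\delta,\delta)+wD\ne0$. Letting $\delta\to0$ proves the claim.

For positive measures $\mu_1,\mu_2$ on $\R$, let
\[
Z(z)=\sum_{L+2M=N}\frac1{L!M!}\int e^{z\sum f(\xi_i)}\prod_{i<j}|x_i-x_j|^{\beta q_iq_j}\,d\mu_1^{\otimes L}(\xi)\,d\mu_2^{\otimes M}(\zeta).
\]
Suppose first that the two supports are finite and disjoint. Form $F_N$ on the atoms of $\mu_1$ together with two points $y,y+\eps$ for each atom $y$ of $\mu_2$. By Lemma \ref{lem:stable}, it is stable or zero. Contract each pair of variables with $w=\mu_2(\{y\})\eps^{-\beta}$, and let $\eps\to0$. The limit is stable or zero, and its value at $z_s=\mu_1(\{x_s\})e^{zf(x_s)}$ is $Z(z)$.

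Thus, in the strip, $Z$ has no zero or vanishes identically. By Hurwitz's theorem, this alternative extends to compactly supported measures, by weak approximation. By truncation, it extends to all Radon measures for which $Z(0)<\infty$. For our ensemble $Z(0)>0$, and this proves the first assertion on the line.

On the circle, put $\tilde x=\tan(x/2)$. Then
\[
|e^{ix}-e^{iy}|=\frac{2|\tilde x-\tilde y|}{\sqrt{(1+\tilde x^2)(1+\tilde y^2)}} .
\]
Since the total charge is fixed, the extra factors can be absorbed in $\mu_1$ and $\mu_2$.

Finally, take $f=1$. The even polynomial $Z_N$ has degree $N$, satisfies $Z_N(0)>0$, and has no zero with positive real part. This gives the factorization.
\end{proof}

\begin{proposition}[Optimality]\label{prop:sharp}
For every $\beta>2$ there is a potential on $\T$ for which $Z_4$ has zeros off the imaginary axis. For this potential, $U_4/2$ does not have the law of a sum of independent Bernoulli variables.
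\end{proposition}

\begin{proof}
Write $Z_4(X)=a_0+a_1X^2+a_2X^4$. It suffices to make $a_1^2/(4a_0a_2)$ smaller than $1$. This ratio does not change if the measure of the double charges is multiplied by a constant.

Identify $\T$ with the unit circle. First give the unit charges the measure $\mu_1=\lambda(\delta_1+\delta_{-1})+\delta_i+\delta_{-i}$, and the double charges the measure $\mu_2=\delta_1+\delta_{-1}$. Then
\[
a_0=2^{4\beta},\qquad a_1=4\lambda\,2^{7\beta/2}+2^{1+3\beta},\qquad a_2=\lambda^22^{4\beta}.
\]
As $\lambda\to\infty$, the ratio tends to $2^{2-\beta}<1$. Fix a large $\lambda$.

Let $w=e^{-4\beta V}$ be the sum of the constant $\eps$ and four rescaled copies of one continuous bump. Take mass $\lambda$ and width $\eps^2$ at $\pm1$, and mass $1$ and width $\eps$ at $\pm i$. As $\eps\to0$, we have $w\,dx\to\mu_1$ and $\eps^2w^2dx\to c\mu_2$ weakly, with $c>0$. So the ratio is below $1$ for small $\eps$.
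\end{proof}

\begin{proposition}\label{prop:nu}
For $0<\beta\le2$ there is a probability measure $\nu_\beta$ on $(0,\infty)$ such that
\begin{equation}\label{eq:nu}
p_\beta(t)-p_\beta(0)=\frac12\int\log\frac{e^{2t}+r}{1+r}\,d\nu_\beta(r).
\end{equation}
In particular, $p_\beta$ is analytic, $p_\beta''>0$, and each derivative of $p_\beta$ is bounded on $\R$. For $\beta=1$, one can take for $\nu_1$ the law of $\pi^2u^2$ with $u$ uniform on $[0,1]$.
\end{proposition}

\begin{proof}
Take $E=\T$ and $V=0$, so that $\rho=1/2\pi$, and let $X_t=e^t(N/2\pi)^\alpha$. By Theorem \ref{thm:free},
\[
N^{-1}\log\big(Z_N(X_t)/Z_N(X_0)\big)\longrightarrow p_\beta(t)-p_\beta(0).
\]
By Theorem \ref{thm:zeros}, the left side is the right side of \eqref{eq:nu} for the empirical measure of the numbers $r_{k,N}(N/2\pi)^{-2\alpha}$. The integrand extends continuously to $r\in[0,\infty]$. So \eqref{eq:nu} holds for any subsequential limit $\nu_\beta$ of these measures on $[0,\infty]$.

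Then $p_\beta'(-\infty)=\nu_\beta(\{0\})$ and $p_\beta'(+\infty)=1-\nu_\beta(\{\infty\})$. Both masses vanish by \eqref{eq:slopes}. For $\beta=1$, formula \eqref{eq:forrester} shows that the rescaled numbers are $(\pi(2k-1)/N)^2$.
\end{proof}

\section{Limit theorems for the ensemble on the line}\label{sec:line}

\subsection{The fugacity $X=\gamma N^{\alpha}$}
In this subsection we assume (A) and take $X=\gamma N^\alpha$ with $\gamma>0$. The function $f$ is real and continuous, and normalized by $|f|\le1$. Put $\tau(x)=\log\gamma-\alpha\log\rho(x)$ and
\begin{equation}\label{eq:Lambda}
\Lambda_f(z)=\int_{\{\rho>0\}}\big[p_\beta(\tau(x)+zf(x))-p_\beta(\tau(x))\big]\rho(x)\,dx,\qquad z\in\R .
\end{equation}
A star denotes the Legendre--Fenchel transform.

\begin{theorem}[LDP]\label{thm:ldp}
For every $\beta>0$, the sequence $U_N(f)/N$ satisfies the LDP at speed $N$ with good rate function $\Lambda_f^*$.
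\end{theorem}

\begin{proof}
We have $\E[e^{zU_N(f)}]=\Xi_N(\log\gamma+zf)/\Xi_N(\log\gamma)$. By Theorem \ref{thm:free},
\begin{equation}\label{eq:cgf}
N^{-1}\log\E\big[e^{zU_N(f)}\big]\longrightarrow\Lambda_f(z),\qquad z\in\R .
\end{equation}
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the upper bound. If $\Lambda_f$ is linear, the upper bound already implies the LDP. So assume that it is not.

For $\beta>2$ we do not know that $\Lambda_f$ is differentiable, so we prove the lower bound by comparison with independent blocks. Let $\P_{N,m}$ be the probability measure on $\Omega_N$ whose normalizing constant is $\Xi_{N,m}(\log\gamma)$. By \eqref{eq:glue},
\[
\P\ge e^{-o(N)}\,\frac{\Xi_{N,m}(\log\gamma)}{\Xi_N(\log\gamma)}\ \P_{N,m}.
\]
The function
\[
\Lambda_{f,m}(z)=\mathcal P_m(\log\gamma+zf)-\int P(\rho,\log\gamma)\,dx
\]
is finite and differentiable on $\R$. By \eqref{eq:product}, the full G\"artner--Ellis theorem therefore applies under $\P_{N,m}$. For an open set $O$ and $x\in O$, it yields
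\[
\liminf_{N\to\infty}N^{-1}\log\P[U_N(f)/N\in O]\ge-\Lambda_{f,m}^*(x).
\]

As $m\to\infty$, the convex functions $\Lambda_{f,m}$ converge to $\Lambda_f$ locally uniformly. If $x$ lies strictly between the extreme slopes of $\Lambda_f$, then $zx-\Lambda_f(z)\to-\infty$ as $|z|\to\infty$. By concavity, $\Lambda_{f,m}^*(x)\to\Lambda_f^*(x)$ for such $x$. At the two extreme slopes, $\Lambda_f^*$ is the limit of its values from inside, and beyond them it is infinite. The lower bound follows.
\end{proof}

\begin{proposition}\label{prop:cumulants}
Let $0<\beta\le2$. Then $\Lambda_f$ extends analytically to the strip $|\Im z|<\pi/2$, and for every $r\ge1$,
\[
\lim_{N\to\infty}\frac{\kappa^{(r)}(U_N(f))}N=\Lambda_f^{(r)}(0)=\int f(x)^r\,p_\beta^{(r)}(\tau(x))\,\rho(x)\,dx .
\]
If $f$ does not vanish identically on the support of $\mu$, then $\Lambda_f''>0$ on $\R$. In that case $\Lambda_f^*$ is analytic and strictly convex in the interior of its domain, which is $(0,1)$ for $f=1$.
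\end{proposition}

\begin{proof}
By Theorem \ref{thm:zeros} and \eqref{eq:cgf}, Proposition \ref{prop:criterion} applies to $S_N=U_N(f)$. By Proposition \ref{prop:nu}, we may differentiate \eqref{eq:Lambda} under the integral sign, and $p_\beta''>0$. The assertions on $\Lambda_f^*$ follow from the inverse function theorem and \eqref{eq:slopes}.
\end{proof}

Put $\overline U_N(f)=U_N(f)-\E[U_N(f)]$ and $\sigma_N^2=\Var(U_N(f))$.

\begin{theorem}[Mod-Gaussian convergence]\label{thm:mod}
Let $0<\beta\le2$, and suppose that $f$ does not vanish identically on the support of $\mu$. Then $\overline U_N(f)/N^{1/3}$ converges mod-Gaussian on $\C$, with parameters
\[
t_N=\sigma_N^2N^{-2/3}\sim\Lambda_f''(0)N^{1/3}
\]
and limiting function $\psi(z)=\exp(\Lambda_f'''(0)z^3/6)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:cumulants}, we have $\Lambda_f''(0)>0$. So the second part of Proposition \ref{prop:criterion} applies.
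\end{proof}

\begin{corollary}\label{cor:mod}
Under the assumptions of Theorem \ref{thm:mod}:
\begin{enumerate}
\item the estimates \eqref{eq:FMN} hold for $X_N=\overline U_N(f)/N^{1/3}$, the second one for $y=o(N^{1/6})$;
\item the Kolmogorov distance between $\overline U_N(f)/\sigma_N$ and $\mathcal N(0,1)$ is $O(N^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{thm:mod}, and the second from Proposition \ref{prop:criterion}.
\end{proof}

\begin{remark}
For $\beta=1$, Proposition \ref{prop:nu} makes \eqref{eq:Lambda} explicit:
\begin{equation}\label{eq:beta1}
\Lambda_f(z)=\frac1{2\pi}\int_E\int_0^{\pi\rho(x)}\log\frac{\gamma^2e^{2zf(x)}+y^2}{\gamma^2+y^2}\,dy\,dx .
\end{equation}
If $V(x)=x^2/2$, then $\pi\rho(x)=\sqrt{2-x^2}$. For $f=1$ and $g=\gamma^2e^{2z}$, we get
\[
\Lambda_1'(z)=\frac1\pi\int_{-\sqrt2}^{\sqrt2}\frac{g\sqrt{2-y^2}}{g+y^2}\,dy=\sqrt{g^2+2g}-g .
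\]
This agrees with \cite{DHR}, whose parameter $\gamma$ is our $\gamma^2$.
\end{remark}

\subsection{An arbitrary fugacity}
The next bounds need neither (A) nor a scaling of $X$.

\begin{corollary}\label{cor:any}
Let $0<\beta\le2$, let $V$ be any potential, and let $N=2n$ and $X>0$. Put $\sigma^2=\Var(U_N)$. There is an absolute constant $C$ such that the Kolmogorov distance between $(U_N-\E U_N)/\sigma$ and $\mathcal N(0,1)$ is at most $C/\sigma$, and
\[
\sup_{k\in2\mathbb Z}\Big|\sigma\,\P[U_N=k]-\frac2{\sqrt{2\pi}}\,e^{-(k-\E U_N)^2/(2\sigma^2)}\Big|\le\frac C\sigma .
\]
Under \textup{(A)} and for $X=\gamma N^\alpha$, both errors are $O(N^{-1/2})$.
\end{corollary}

\begin{proof}
Let $S$ be a sum of independent Bernoulli variables with variance $s^2$. The Berry--Esseen theorem bounds the Kolmogorov distance by $C/s$. By \cite[(25)]{Pi},
\[
\sup_{j\in\mathbb Z}\big|s\,\P[S=j]-(2\pi)^{-1/2}e^{-(j-\E S)^2/(2s^2)}\big|\le C/s .
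\]
By Theorem \ref{thm:zeros}, we may take $S=U_N/2$. The last assertion follows from Proposition \ref{prop:cumulants}.
\end{proof}

\section{Limit theorems for the ensemble on the circle}\label{sec:circle}

Let $V$ be a potential on $\T$ satisfying (A), let $X=\gamma N^\alpha$, and let $f:\T\to[-1,1]$ be continuous. Define $\Lambda_f$ by \eqref{eq:Lambda}, with the same function $p_\beta$ as on the line.

\begin{theorem}[LDP and mod-Gaussian convergence]
For every $\beta>0$, the sequence $U_N(f)/N$ satisfies the LDP at speed $N$ with good rate function $\Lambda_f^*$. If $0<\beta\le2$ and $f$ does not vanish identically on the support of $\mu$, then the conclusions of Proposition \ref{prop:cumulants}, Theorem \ref{thm:mod} and Corollary \ref{cor:mod} hold. For $0<\beta\le2$, Corollary \ref{cor:any} holds for every potential on $\T$ and every fugacity.
\end{theorem}

\begin{proof}
The arguments of Section \ref{sec:line} use the geometry only through Theorem \ref{thm:free}, the estimates \eqref{eq:glue} and \eqref{eq:product}, and Theorem \ref{thm:zeros}. All of these were proved for both choices of $E$.
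\end{proof}

\begin{remark}
For $\beta=1$, $V=0$ and $f=1$, formula \eqref{eq:beta1} becomes
\[
\Lambda_1(z)=\frac12\int_0^1\log\frac{4\gamma^2e^{2z}+y^2}{4\gamma^2+y^2}\,dy .
\]
This is the limit found in \cite{DHR}, where the parameter is $2\gamma$ and the speed is $n=N/2$.
\end{remark}

\end{document}
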